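# Convergence of Modified SMACOF at Tied Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modified SMACOF (mSMACOF) rotates each SMACOF iterate to principal components. It is known to converge linearly near a nondegenerate solution with distinct singular values. We study tied singular values, for positive weights and dissimilarities. Near a nondegenerate solution with full rank and distinct points, mSMACOF still converges if the axes are chosen consistently, and its error after $k$ iterations is $O(1/k)$. This is sharp. In a weighted five-point problem with perfect fit the error has order $(3/4)^k$ for SMACOF and order $1/k$ for mSMACOF. At degenerate solutions the gap can be far larger. For every $m$ we construct a planar problem with unit weights and $O(m^2)$ objects in which the error has order $k^{-1/2}$ for SMACOF and order $(\log\cdots\log k)^{-1/2}$, with $m$ logarithms, for mSMACOF. The number of mSMACOF iterations is then a tower of $m$ exponentials in the required accuracy. In both examples the limit is the global minimizer, which is unique up to rigid motion, and the rates hold for almost every start near it.

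## 1 Introduction

Least squares multidimensional scaling looks for an $n\times p$ configuration $X$ with small *stress* (Kruskal (1964))
$$
\sigma(X)=\frac12\sum_{i<j}w_{ij}(\delta_{ij}-d_{ij}(X))^2 .
$$
Here $d_{ij}(X)$ is the Euclidean distance between rows $i$ and $j$ of $X$. Throughout the paper $p\ge2$, and all weights $w_{ij}$ and dissimilarities $\delta_{ij}$ with $i\ne j$ are positive.

Stress does not change under rotation, so its minimizers are never isolated. De Leeuw (1988, 2024) handles this by rotating the iterates of the SMACOF algorithm to principal components. The resulting algorithm, mSMACOF, converges linearly near a solution with distinct points under two hypotheses. The solution must be nondegenerate, and its singular values must be distinct. The second hypothesis fails, for instance, for every planar solution with a rotational symmetry of order three or more.

We ask how much of the result survives without these hypotheses. The table gives our answers for the error after $k$ iterations. The first row holds for all starts near a solution with full rank and distinct points. The other two hold for almost all such starts.

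| | Solution | SMACOF | mSMACOF |
|---|---|---|---|
| Theorem 1 | nondegenerate, ties allowed | linear | $O(1/k)$ |
| Theorem 2 | nondegenerate, tied, five points, weighted | order $(3/4)^k$ | order $1/k$ |
| Theorem 3 | degenerate, tied, $O(m^2)$ points, unit weights | order $k^{-1/2}$ | order $\ell_m(k)^{-1/2}$ |

Here $\ell_0(k)=k$ and $\ell_{j+1}(k)=\log\ell_j(k)$. Thus the rotation, which is there to make the configurations converge, can itself be by far the slowest part of the process.

## 2 Notation

We use the notation of De Leeuw (1977). With unit vectors $e_i$ and $A_{ij}=(e_i-e_j)(e_i-e_j)'$, put
$$
V=\sum_{i<j}w_{ij}A_{ij},\qquad B(X)=\sum_{i<j,\ d_{ij}(X)>0}w_{ij}\frac{\delta_{ij}}{d_{ij}(X)}A_{ij},\qquad \rho(X)=\sum_{i<j}w_{ij}\delta_{ij}d_{ij}(X).
$$
Centered configurations have the inner product $\operatorname{tr}X'VY$, with norm $\eta$. Euclidean norms are written $|\cdot|$. We do not normalize the dissimilarities.

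We write $a_k\asymp b_k$ if $a_k/b_k$ eventually lies between two positive constants, and $a_k\sim b_k$ if it tends to one. Constants may depend on the problem and on the start, unless we say otherwise.

A planar configuration is identified with a vector $z\in\mathbb C^n$, and $\mathrm i$ is the imaginary unit. Define
$$
\tau(z)=\sum_i z_i^2 .
$$
The squared singular values of $z$ are $\frac12(|z|^2\pm|\tau(z)|)$, so they are tied exactly when $\tau(z)=0$. Otherwise the first principal axis has angle $\frac12\arg\tau(z)$.

## 3 SMACOF and Modified SMACOF

SMACOF iterates the *Guttman transform*
$$
X^{(k+1)}=\Gamma(X^{(k)}),\qquad \Gamma(X)=V^+B(X)X .
$$
Where the points are distinct, $\Gamma=V^+\nabla\rho$ is analytic. It ignores translations, and $\Gamma(sXR)=\Gamma(X)R$ for $s>0$ and orthogonal $R$.

De Leeuw (2024) observes that the mSMACOF iterates are $\tilde X^{(k)}=X^{(k)}L_k$, where $L_k$ is orthogonal and diagonalizes $X^{(k)\prime}X^{(k)}$ with decreasing eigenvalues. There is always some freedom in $L_k$, at least in the signs of its columns. We resolve it in favor of the algorithm, and say that *mSMACOF converges* if the $L_k$ can be chosen so that $\tilde X^{(k)}$ has a limit. The two errors are
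$$
E_k=\eta(X^{(k)}-X^{(\infty)}),\qquad \tilde E_k=\eta(\tilde X^{(k)}-\tilde X^{(\infty)}).
$$

Call a fixed point $X_*$ of $\Gamma$ *regular* if it has rank $p$ and distinct points. Let $\kappa$ be the largest eigenvalue of $\mathcal D\Gamma(X_*)$ that remains after removing the $\frac12p(p-1)$ unit eigenvalues due to rotation. Call $X_*$ *nondegenerate* if $\kappa<1$. De Leeuw (2024) proves local linear convergence of mSMACOF, with root factor $\kappa$, when $X_*$ is nondegenerate and has distinct singular values. Our examples do not contradict that theorem, since their singular values are tied.

For unrotated iterates more is known. SMACOF is a difference-of-convex algorithm, and Le Thi, Huynh, and Pham Dinh (2018) use the Łojasiewicz inequality to obtain convergence of such algorithms at a polynomial rate or better. Ram and Sabach (2024) prove convergence of the whole sequence for an inertial version of SMACOF. These results do not carry over to mSMACOF, because rotation to principal components is discontinuous at a tie.

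At a tie the axes depend on the direction from which the iterates arrive. Limiting directions have been studied for gradient flows by Kurdyka, Mostowski, and Parusiński (2000), whose section 8 already discusses bounds involving logarithms. They have been studied for generic gradient descent by Bégout et al. (2026). The preprint arXiv:2612.21513 presents a proof that analytic gradient flows do not oscillate. Iterated logarithms occur in the work of Soudry et al. (2018) on gradient descent for separable classification, where the iterates go to infinity. We use none of these results, and we know of no earlier bound, upper or lower, for mSMACOF at a tie.

## 4 Local Convergence

### 4.1 Shapes

Let $X_*$ be a regular fixed point. Let $\mathcal N$ be the space of centered configurations orthogonal to $X_*$ and to all $X_*A$ with $A$ antisymmetric. By the inverse function theorem, a configuration near $X_*$ can be written uniquely, after centering, as $s(X_*+Y)R$. Here $s$ is near one, $R$ is a rotation near $I$, and $Y\in\mathcal N$ is near zero. We call $Y$ the *shape* of the configuration.

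Let $G(Y)$ be the shape of $\Gamma(X_*+Y)$. As long as $Y_k=G^k(Y_0)$ stays small, $X^{(k)}$ is a scaled and rotated copy of $X_*+Y_k$. A null set of shapes corresponds to a null set of starts.

**Lemma 1.** *The derivative $\mathcal DG(0)$ is the restriction of $\mathcal D\Gamma(X_*)$ to $\mathcal N$. It is self-adjoint, with eigenvalues in $(0,\kappa]$. In particular $G$ is a local analytic diffeomorphism.*

*Proof.* The operator $\mathcal D\Gamma(X_*)$ is self-adjoint, with quadratic form $\mathcal D^2\rho(X_*)$. It has $X_*$ and the $X_*A$ as eigenvectors, so it preserves $\mathcal N$. This gives the first statement.

Write $x_i$ and $y_i$ for the rows of $X_*$ and $Y$. The quadratic form is a positive combination of the squared components of $y_i-y_j$ orthogonal to $x_i-x_j$. If it vanishes, then $y_i-y_j=c_{ij}(x_i-x_j)$ for all pairs. The three coefficients of a non-collinear triple are equal. For a collinear triple we reach the same conclusion by using a fourth point off the line. So $Y$ is a multiple of $X_*$, and $Y\in\mathcal N$ forces $Y=0$. ∎

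In the plane both errors can be read off from the shapes.

**Lemma 2.** *Let $p=2$ and let $z_*$ be a regular fixed point. Let $\epsilon_k$ decrease to zero, with $\epsilon_{k-1}=O(\epsilon_k)$. Suppose that*

1. *$|Y_k|\asymp\epsilon_k$ and $\sum_{l\ge k}|Y_{l+1}-Y_l|=O(\epsilon_k)$;*
2. *for large $k$ the number $\tau(z_*+Y_k)$ is nonzero and has argument $2\phi_k$, where $\phi_k\to\phi_\infty$ and $\epsilon_k=o(|\phi_k-\phi_\infty|)$.*

*Then both algorithms converge, $E_k\asymp\epsilon_k$, and $\tilde E_k\asymp|\phi_k-\phi_\infty|$ for every choice of signs that makes mSMACOF converge.*

*Proof.* The space $\mathcal N$ is the complement of $z_*$ for the Hermitian form $\langle y,z\rangle=\bar z'Vy$. Write $\Gamma(z_*+Y)=\chi(Y)(z_*+G(Y))$ with $\chi(Y)\in\mathbb C$. Lemma 1 gives $\chi(Y)=1+O(|Y|^2)$. Since $\langle\Gamma(z),z\rangle=\rho(z)$, the number
$$
\chi(Y)\big(\eta^2(z_*)+\eta^2(Y)+\langle G(Y)-Y,Y\rangle\big)
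$$
is positive. Hence $\arg\chi(Y)=O(|Y|\,|G(Y)-Y|)$.

The SMACOF iterates are $\omega_k(z_*+Y_k)$, where $\omega_{k+1}=\chi(Y_k)\omega_k/|\omega_k|$. By the first assumption $\omega_k=\omega_\infty+O(\epsilon_k^2)$ with $|\omega_\infty|=1$. Thus $E_k\asymp\epsilon_k$.

Up to column signs, the mSMACOF iterates are
$$
|\omega_k|e^{-\mathrm i\phi_k}(z_*+Y_k)=e^{-\mathrm i\phi_k}z_*+O(\epsilon_k).
$$
The four sign versions of the limit are different, so a convergent choice of signs is eventually constant. The second assumption now gives the order of $\tilde E_k$. ∎

### 4.2 Nondegenerate Solutions

**Theorem 1.** *Let $X_*$ be a regular nondegenerate fixed point, with any multiplicities of singular values. For every start sufficiently close to $X_*$, the axes can be chosen so that*

1. *mSMACOF converges;*
2. *either $\tilde E_k$ is eventually zero, or $\tilde E_k\sim ck^a\mu^k$ with $c>0$, $a\in\mathbb Z$ and $0<\mu\le1$.*

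*In particular $\tilde E_k=O(1/k)$.*

The proof combines a normal form for $G$ with the diagonalization of analytic symmetric matrices, which goes back to Rellich (1969). Reducing to monomials first is an idea from multiparameter perturbation theory, as in Kurdyka and Paunescu (2008).

*Proof.* A *scale* is a sequence $k^a\mu^k$ with $a\in\mathbb Z$ and $\mu>0$. It is *small* if it tends to zero, and then it is $O(1/k)$. Of two different scales, one is a small scale times the other.

Let $\mathcal A$ be the set of sequences $h(S_1,\dots,S_r)$, where $h$ is a convergent real power series and the $S_i$ are small scales. We identify sequences that agree for large $k$. The set $\mathcal A$ is closed under applying real functions that are analytic at the limit of their arguments.

*Step 1. Every nonzero element of $\mathcal A$ is a scale times an element of $\mathcal A$ with nonzero limit.*

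We use Dickson's lemma, which says that a subset of $\mathbb N^r$ has finitely many minimal elements. The exponents $\alpha$ for which $S^\alpha$ equals a given scale are pairwise incomparable, so there are finitely many. Move all their coefficients to one of them with maximal total degree. This preserves both the sequence and absolute convergence on a small polydisc. Different exponents in the support of $h$ now give different scales.

Let $\alpha_1,\dots,\alpha_s$ be the minimal exponents in the support. Then $h(u)=\sum_l u^{\alpha_l}h_l(u)$, with $h_l$ convergent and $h_l(0)\neq0$. Factoring out the largest of the $S^{\alpha_l}$ proves the claim. We call this factor the *leading scale*.

*Step 2. A symmetric matrix over $\mathcal A$ is diagonalized by an orthogonal matrix over $\mathcal A$.*

Subtract a multiple of the identity to make the trace zero. If the result vanishes we are done. Otherwise divide by the largest leading scale of the entries. The entries stay in $\mathcal A$, and the limit $C_\infty$ is nonzero with trace zero. So $C_\infty$ has at least two different eigenvalues.

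Symmetric matrices $C$ near $C_\infty$ are split into smaller blocks by an orthogonal matrix analytic in $C$. To get it, project an eigenbasis of $C_\infty$ on the corresponding spectral subspaces of $C$ and orthonormalize. Induction on the order of the matrix finishes the step. By Step 1 the eigenvalues are eventually in a fixed order, which a permutation makes decreasing.

*Step 3. The coordinates of $Y_k$ belong to $\mathcal A$.*

By Lemma 1, $\mathcal DG(0)$ is diagonalizable with eigenvalues $\lambda_i\in(0,1)$, and $Y_k\to0$ for nearby starts. We apply the Poincaré–Dulac theorem for contracting maps (Arnold (1988), section 25). It gives local holomorphic coordinates in which component $i$ of $G$ is $\lambda_iu_i$ plus a finite linear combination of monomials $u^\alpha$ with $|\alpha|\ge2$ and $\lambda^\alpha=\lambda_i$.

Such monomials only involve variables with eigenvalues larger than $\lambda_i$. Solving in order of decreasing eigenvalue gives $u_i(k)=P_i(k)\lambda_i^k$, with polynomials $P_i$. So the coordinates of $Y_k$ are convergent power series in small scales. They are real, and we may replace the coefficients by their real parts.

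Finally, $X^{(k+1)}$ is a rotation of $Z_k=\Gamma(X_*+Y_k)$, whose entries are in $\mathcal A$. Step 2, applied to $Z_k'Z_k$, gives a choice of $\tilde X^{(k+1)}$ with entries in $\mathcal A$. It converges, and Step 1, applied to the entries of its difference from the limit, gives the form of $\tilde E_k$. ∎

## 5 Examples

### 5.1 A Square with Its Center

The bound $1/k$ is attained, even with perfect fit. In the example the slowest mode of SMACOF does not break the tie to first order. Its square, however, is in resonance with a mode that does.

**Theorem 2.** *Let $z_*$ consist of the corners of a square and its center, and let $\delta_{ij}=d_{ij}(z_*)$. Give weight $9$ to the sides, weight $1$ to the diagonals, and weight $12$ to the four spokes from the center. Then*

1. *$z_*$ is the unique global minimizer up to rigid motion, and it is regular with $\kappa=3/4$;*
2. *for almost every start near $z_*$ we have $E_k\asymp(3/4)^k$ and $\tilde E_k\asymp1/k$.*

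*Proof.* Stress vanishes exactly on the configurations congruent to $z_*$. Put the corners at $\mathrm i^j$, for $j=0,\dots,3$, and the center at $0$. For a displacement $y$, and for each pair of points, define
$$
t=a+\mathrm ib=\frac{y_i-y_j}{z_{*i}-z_{*j}},\qquad M=w_{ij}\delta_{ij}^2 .
$$
Summing over pairs, we have $\eta^2(y)=\sum M|t|^2$ and
$$
\rho(z_*+y)=\sum M|1+t|=\sum M\left(1+a+\tfrac12b^2-\tfrac12ab^2\right)+O(|y|^4).\tag{1}
$$

For $c\in\mathbb C$, let $y_\pm(c)$ be the centered version of the displacement with $(-1)^jc$ at corner $j$ and $\pm2\bar c$ at the center. We also use the displacement $u\bar z_*$, with $u=u_1+\mathrm iu_2$. The values of $t$ are as follows.

| Pair | $M$ | $t$ for $u\bar z_*$ | $t$ for $y_\pm(c)$ |
|---|---|---|---|
| side $(j,j+1)$ | $18$ | $\mathrm i(-1)^ju$ | $(1+\mathrm i)\mathrm i^jc$ |
| diagonal $(j,j+2)$ | $4$ | $(-1)^ju$ | $0$ |
| spoke $j$ | $12$ | $(-1)^ju$ | $\mathrm i^jc\mp2\mathrm i^{-j}\bar c$ |

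For $Y=u\bar z_*+y_+(c)+y_-(v)$ the table gives $\sum Mt=0$ and
$$
\eta^2(Y)=128|u|^2+384|c|^2+384|v|^2,\qquad \sum Mb^2=72u_1^2+56u_2^2+288|c|^2+96|v|^2 .
$$
So $(c,u_1,u_2,v)$ are orthogonal coordinates on the six-dimensional space $\mathcal N$. They diagonalize $\mathcal DG(0)$, with eigenvalues
$$
\lambda=\tfrac34,\qquad \lambda^2=\tfrac9{16},\qquad\tfrac7{16},\qquad\tfrac14 .
$$
This proves the first statement.

Next we collect the cubic terms of (1) that are linear in $u$ and quadratic in $c$. The sides contribute $-72u_1\operatorname{Re}c^2+36u_2\operatorname{Im}c^2$. The spokes contribute $108u_1\operatorname{Re}c^2+72u_2\operatorname{Im}c^2$, and the diagonals contribute nothing. Because $\chi=1+O(|Y|^2)$, the map $G$ agrees to second order with the projection of $V^+\nabla\rho$ on $\mathcal N$. Dividing by $128$, we obtain
$$
u_1(k+1)=\tfrac9{16}u_1(k)+\tfrac9{32}\operatorname{Re}c_k^2+\cdots,\qquad
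u_2(k+1)=\tfrac7{16}u_2(k)+\tfrac{27}{32}\operatorname{Im}c_k^2+\cdots.\tag{2}
$$
The omitted terms are $O(|Y|^3+|Y|(|u|+|v|))$, evaluated at $Y_k$.

Since $\eta(G(Y))\le\lambda\eta(Y)+O(|Y|^2)$, we have $Y_k=O(\lambda^k)$. The nonlinear terms of $G$ are therefore $O(\lambda^{2k})$ along the orbit. It follows that $c_k=\lambda^k\hat c+O(\lambda^{2k})$ for some $\hat c$, and that $u$ and $v$ are $O(k\lambda^{2k})$.

These estimates are uniform on a complex neighborhood of the origin. Thus $\hat c$ is real analytic in $Y_0$, with $\hat c=c_0+O(|Y_0|^2)$. In particular $\operatorname{Re}\hat c^2$ and $\operatorname{Im}\hat c^2$ are both nonzero for almost every start. Take such a start.

The omitted terms in (2) are $O(k\lambda^{3k})$, and solving (2) gives
$$
u_1(k)\sim\tfrac12k\lambda^{2k}\operatorname{Re}\hat c^2,\qquad u_2(k)\sim\tfrac{27}4\lambda^{2k}\operatorname{Im}\hat c^2 .
$$
Direct substitution gives
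$$
\tau(z_*+Y_k)=8u(k)+4c_k^2+\tfrac{16}5\bar c_k^2+O(k\lambda^{3k}).
$$
The real part is asymptotic to $4k\lambda^{2k}\operatorname{Re}\hat c^2$, and the imaginary part to $\frac{274}5\lambda^{2k}\operatorname{Im}\hat c^2$. Hence
$$
\phi_k-\phi_\infty\sim\frac{137}{20k}\,\frac{\operatorname{Im}\hat c^2}{\operatorname{Re}\hat c^2}.
$$
Now apply Lemma 2 with $\epsilon_k=\lambda^k$. ∎

Suppose we run SMACOF on this example to accuracy $\epsilon$ and rotate only at the end. The result is at a distance of order $1/\log(1/\epsilon)$ from the limit of mSMACOF.

### 5.2 Iterated Logarithms

**Theorem 3.** *There is an absolute constant $C$ such that for every $m\ge1$ there is a problem with $p=2$, $n\le Cm^2$, unit weights and positive dissimilarities with the following properties.*

1. *Stress has a unique global minimizer $z_*$, up to rigid motion. It is regular, and its two singular values are equal.*
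2. *For almost every start near $z_*$ both algorithms converge, and*
$$
E_k\asymp k^{-1/2},\qquad\tilde E_k\asymp\ell_m(k)^{-1/2}.
$$

For these starts the SMACOF error stays below $\epsilon$ after $O(\epsilon^{-2})$ iterations. For mSMACOF, and small $\epsilon$, this takes at least
$$
\underbrace{\exp\exp\cdots\exp}_{m}\,(c\epsilon^{-2})
$$
iterations, with $c>0$. The height of the tower can be of order $\sqrt n$.

The proof uses a quartic in $x=(x_0,\dots,x_m)$, namely
$$
f(x)=\frac14\sum_{j=0}^mb_jS_j(x)^2,\qquad S_j(x)=x_j^2+\dots+x_m^2,\tag{3}
$$
with $b_0=1$ and $b_1=\dots=b_m=1/(10m)$. It is modeled on the classical identity $\dot s_j=-s_j(s_0+\dots+s_j)$ for $s_j=1/(\ell_0\cdots\ell_j)$. Lemma 3 shows that descent on $f$ produces these functions, whatever the higher order terms are. Lemma 4 embeds $f$ in stress, in such a way that the principal axes see only the last two coordinates.

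**Lemma 3.** *Let $G$ be an analytic map near the origin of $\mathbb R^{m+1}\times\mathbb R^s$. Suppose $\mathcal DG(0)=I\oplus A$, where $A$ is symmetric with eigenvalues in $(0,1)$, and*
$$
G(x,0)=\big(x-\nabla f(x)+O(|x|^4),\ O(|x|^3)\big).
$$
*Then for almost every start near the origin the orbit $(x(k),y(k))$ has $y(k)=O(k^{-3/2})$, each $x_j(k)$ has eventually constant sign, and*
$$
x_j(k)^2\asymp\frac1{\ell_0(k)\cdots\ell_j(k)},\qquad 0\le j\le m.
$$

*Proof.* We have $\partial_jf=r_jx_j$, with $r_j=\sum_{i\le j}b_iS_i$. Moreover
$$
|x|^2\le r_j(x)\le1.1|x|^2,\qquad\mathcal D^2f(x)\succeq|x|^2I,\tag{4}
$$
where the last inequality uses convexity of each $S_j^2$. We also have
$$
G(x,y)=G(x,0)+(0,Ay)+O\big(|y|(|x|+|y|)\big).
$$
In Steps 1 and 2 the constants do not depend on the orbit.

*Step 1. Almost every orbit has size $k^{-1/2}$.*

Fix $\alpha$ with $\|A\|<\alpha<1$. Near the origin the image $(x^+,y^+)$ of $(x,y)$ satisfies
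$$
|y^+|\le\alpha|y|+C|x|^3,\qquad|x^+|\le|x|+C|y| .
$$
Choose $M$ with $\alpha_1=\alpha+C/M<1$, and consider the region $|y|\le M|x|^3$. In it $x^+=x-\nabla f(x)+O(|x|^4)$. So, near the origin, $|x|$ decreases there and the region is invariant. Outside the region $|y|$ contracts by $\alpha_1$. Consequently orbits that start close enough to the origin stay in any prescribed neighborhood.

An orbit that never enters the region is $O(\alpha_1^{k/3})$. There is at most one such orbit for each $y(0)$. Indeed, in a small neighborhood, the difference of two orbits keeps the property $|\Delta y|\le|\Delta x|$, and then $|\Delta x^+|\ge\alpha_1^{1/4}|\Delta x|$. By Fubini's theorem these starts form a null set. We discard them, together with the origin.

For the remaining orbits, (4) shows that the increments of $|x(k)|^{-2}$ lie in $[2-o(1),\,2.2+o(1)]$. So there is a $K$, which we may take as large as we like, such that for $k\ge K$
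$$
\frac1{2.3k}\le|x(k)|^2\le\frac1{1.9k},\qquad|y(k)|\le M|x(k)|^3 .\tag{5}
$$
Under (5) we have $x_j(k+1)=(1-r_j(x(k)))x_j(k)+O(k^{-2})$ and
$$
P_j(k,l):=\prod_{h=k}^{l-1}\big(1-r_j(x(h))\big)\ge(k/l)^{0.6},\qquad K\le k\le l.\tag{6}
$$
Hence $x_j(k)/P_j(K,k)$ has a finite limit $\xi_j$. If $\xi_j=0$, then summing from $k$ to infinity gives
$$
|x_j(k)|\le C\sum_{l\ge k}l^{-2}(l/k)^{0.6}\le C_1/k,\qquad k\ge K.\tag{7}
$$

*Step 2. Almost every orbit has all $\xi_j\ne0$.*

Let $Z_{j,K}$ be the closed set of points whose forward orbit, numbered from $K$, satisfies (5) and $|x_j(k)|\le C_1/k$ for all $k\ge K$. Since $G$ is a local diffeomorphism, it suffices to show that $Z_{j,K}$ is null for all large $K$. We show that it meets each line in the $x_j$ direction at most once.

Take two of its points on such a line, and let $(\Delta x,\Delta y)$ be the difference of their orbits. The mean value theorem and (5) give
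$$
|\Delta y(k+1)|\le\alpha|\Delta y(k)|+O(k^{-1}|\Delta x(k)|),
$$
$$
\Delta x(k+1)=(I-H_k)\Delta x(k)+O\big(k^{-3/2}|\Delta x(k)|+k^{-1/2}|\Delta y(k)|\big).
$$
Here $H_k=O(1/k)$ is the average of $\mathcal D^2f$ over the segment between the two values of $x(k)$. Because $\Delta y(K)=0$, induction gives $|\Delta y(k)|\le C_2|\Delta x(k)|/k$ when $K$ is large. The last error term is thus $O(k^{-3/2}|\Delta x(k)|)$.

The average of $|x|^2$ over a segment is at least one sixth of the sum of its values at the endpoints. So (4) and (5) give $H_k\succeq I/(6.9k)$, and therefore
$$
|\Delta x(k)|\le(K/k)^{0.14}|\Delta x(K)|.\tag{8}
$$

The values of $r_j$ on the two orbits differ by $O(k^{-1/2}|\Delta x(k)|)$. Together with (7) this gives
$$
\Delta x_j(k+1)=\big(1-r_j(x(k))\big)\Delta x_j(k)+O(k^{-3/2}|\Delta x(k)|).
$$
By (6) and (7), $\Delta x_j(k)/P_j(K,k)\to0$. Summing, and using (6) and (8), we find
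$$
|\Delta x_j(K)|\le C\sum_{k\ge K}k^{-3/2}(k/K)^{0.46}|\Delta x(K)|=O(K^{-1/2})\,|\Delta x(K)|.
$$
But $|\Delta x(K)|=|\Delta x_j(K)|$. So for large $K$ the two points coincide.

*Step 3. The asymptotics.*

Suppose all $\xi_j\ne0$. Then the signs are eventually constant. Put
$$
T_j(k)=\exp\Big(2b_j\sum_{l=K}^{k-1}S_j(x(l))\Big)\ge1 .
$$
We have $x_j(k)^2\asymp P_j(K,k)^2\asymp1/(T_0\cdots T_j)$. As all $T_i\ge1$, the sum $S_j(x(k))$ has the same order. Since it tends to zero,
$$
T_j(k+1)-T_j(k)\asymp T_j(k)S_j(x(k))\asymp\frac1{T_0(k)\cdots T_{j-1}(k)} .
$$
For $j=0$ this gives $T_0(k)\asymp k$. Summation and induction on $j$ give $T_j(k)\asymp\ell_j(k)$. ∎

For unit weights it is convenient to work on all of $\mathbb C^n=\mathbb R^{2n}$, with the function
$$
F(z)=\tfrac12|z|^2-\rho(z)/n .
$$
On centered configurations $\sigma=nF+\text{constant}$, and centering any other configuration decreases $F$. So the global minimizers of $F$ are the centered global minimizers of stress. Where the points are distinct, $\Gamma(z)=z-\nabla F(z)$.

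**Lemma 4.** *Let $m\ge1$, and let $f$ be a positive definite quartic form on $\mathbb R^{m+1}$. There are positive dissimilarities on $n\le Cm^2$ objects, with $C$ absolute, and an analytic map $x\mapsto z(x)\in\mathbb C^n$, such that the following hold for unit weights and $z_*=z(0)$.*

1. *The points of $z_*$ are distinct and not collinear. The global minimizers of $F$ are the rotations and reflections of $z_*$.*
2. *$\mathcal Dz(0)$ is an isometry onto a subspace $\mathcal K$ orthogonal to $\mathrm iz_*$. The null space of $\mathcal D^2F(z_*)$ is $\mathcal K\oplus\mathbb R\,\mathrm iz_*$.*
3. *$F(z(x))=F(z_*)+cf(x)+O(|x|^5)$ with $c>0$, and $\nabla F(z(x))=O(|x|^3)$.*
4. *$\tau(z(x))=ax_{m-1}+bx_m+O(|x|^2)$, where $a,b\in\mathbb C$ are linearly independent over $\mathbb R$.*

The construction is in the appendix.

*Proof of Theorem 3.* Apply Lemma 4 to the quartic (3). Properties 1 and 4 give the first statement.

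The symmetric operator $\mathcal D\Gamma(z_*)=I-\mathcal D^2F(z_*)$ is the identity on $\mathcal K$, and it vanishes on translations and on $z_*$. Hence $\mathcal K\subset\mathcal N$. By Lemma 1, property 2, and minimality of $z_*$, its restriction $A$ to the orthogonal complement of $\mathcal K$ in $\mathcal N$ has eigenvalues in $(0,1)$.

Let $Y(x)$ be the shape of $z(x)$. Use coordinates $Y=Y(x)+y$ on $\mathcal N$, with $y\perp\mathcal K$. Then $\mathcal DG(0)=I\oplus A$. The point $G(Y(x))$ is the shape of $z(x)-\nabla F(z(x))$, and the derivative of the shape at $z_*$ is the orthogonal projection on $\mathcal N$. By property 3,
$$
\mathcal Dz(0)'\nabla F(z(x))=\nabla(F\circ z)(x)+O(|x|^4)=c\nabla f(x)+O(|x|^4).
$$
Thus $G(x,0)=(x-c\nabla f(x)+O(|x|^4),\,O(|x|^3))$. After rescaling $x$ we may take $c=1$, and Lemma 3 applies.

For almost every start we get $|Y_k|\asymp k^{-1/2}$ and $|Y_{k+1}-Y_k|=O(k^{-3/2})$. We also get $1/k=o(|x_m(k)|)$. Property 4 then gives
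$$
\tau(z_*+Y_k)=ax_{m-1}(k)+bx_m(k)+O(1/k)=ax_{m-1}(k)\left(1+\Big(\frac ba+o(1)\Big)\frac{x_m(k)}{x_{m-1}(k)}\right).
$$
The sign of $x_{m-1}(k)$ is eventually constant, and $b/a$ is not real. So $\phi_k$ converges, and
$$
|\phi_k-\phi_\infty|\asymp\left|\frac{x_m(k)}{x_{m-1}(k)}\right|\asymp\ell_m(k)^{-1/2}.
$$
Lemma 2, with $\epsilon_k=k^{-1/2}$, finishes the proof. ∎

## 6 Conclusion

At a regular nondegenerate solution, distinct singular values are not needed for convergence of mSMACOF. They are needed to guarantee linear convergence, and without them the best general bound is $1/k$. If nondegeneracy is dropped as well, no tower of fixed height in $1/\epsilon$ bounds the number of iterations for all problems, even with constants that depend on the data and the start.

The slowness is entirely in the orientation, since the two algorithms have the same distances and the same stress at every step. The data in our examples are special. Those of Theorem 3 come from the implicit function theorem and do not satisfy the triangle inequality. We have not proved convergence of mSMACOF at arbitrary degenerate solutions, and we do not claim that height $\sqrt n$ is the largest possible.

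## 7 Appendix: Proof of Lemma 4

Write $\delta_{ij}=nh_{ij}$, so that $F(z)=\frac12|z|^2-\sum_{i<j}h_{ij}|z_i-z_j|$. We build rigid groups of points, called *rotors*, that turn independently about the origin. We then couple them weakly, and tune the coupling by a Lyapunov–Schmidt reduction.

### 7.1 Rotors

Let $N=(m+1)(m+2)$. An absolute constant $q\ge3$ will be chosen in section 7.2. For $s=1,\dots,N$, rotor $s$ consists of

- $q$ *outer* points $\exp(2\pi\mathrm i(j+s/N)/q)$, with $0\le j<q$;
- $q$ *inner* points, which are one half of the outer points;
- two *markers* $\pm2\exp(\pi\mathrm is/N)$.

Each rotor is centered and has $\nu=2q+2$ points. Together they form a configuration $z^\circ$ of $n=\nu N$ distinct points. Let $z^\circ(\theta)$ be the result of turning each rotor $s$ through an angle $\theta_s$. Only the markers contribute to $\tau$, and
$$
\tau(z^\circ(\theta))=8\sum_se^{2\pi\mathrm is/N}e^{2\mathrm i\theta_s}.\tag{9}
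$$
In particular $\tau(z^\circ)=0$. Let $\Theta=\{\theta:\sum\theta_s=0\}$. The rotors have equal norms, so $\mathcal Dz^\circ(0)\Theta$ is orthogonal to $\mathrm iz^\circ$.

Within each rotor put $h_{ij}=d_{ij}(z^\circ)/\nu$. Let $F_0$ be the function $F$ with all other $h_{ij}$ equal to zero. Up to a constant, a rotor with centroid $\mu$ contributes
$$
\frac\nu2|\mu|^2+\frac1{2\nu}\sum_{i<j}\big(d_{ij}(z)-d_{ij}(z^\circ)\big)^2
$$
to $F_0$, where the sum is over its own pairs. So the minimizers of $F_0$ form a manifold $\mathcal M\cong O(2)^N$, obtained by applying an orthogonal map $R_s$ to each rotor. The Hessian of $F_0$ is positive definite normal to $\mathcal M$, because a complete graph on non-collinear points is infinitesimally rigid in the plane.

### 7.2 Coupling Two Rotors

Let $\mathcal T$ be the seven-dimensional space of real trigonometric polynomials of degree at most three. Let $\alpha_i=\arg z_i^\circ$. For each $s<t$ we will choose a positive $H_{st}\in\mathcal T$. If $i$ is outer in rotor $s$ and $j$ is inner in rotor $t$, we put
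$$
h_{ij}=\varepsilon q^{-2}H_{st}(\alpha_j-\alpha_i).
$$
All remaining pairs from different rotors get $h_{ij}=\varepsilon^2$. For $\varepsilon>0$ all dissimilarities are positive, and
$$
F=F_0+\varepsilon F_1+\varepsilon^2F_2 .
$$
On $\mathcal M$ we have $F_1=\sum_{s<t}(K_{st}H_{st})(R_s^{-1}R_t)$, where
$$
(K_{st}H)(R)=-q^{-2}\sum_{i,j}H(\alpha_j-\alpha_i)\,|z_i^\circ-Rz_j^\circ|
$$
is a sum over these outer–inner pairs. We identify a rotation $R$ with its angle $\vartheta$.

We claim that there is one $q$ such that, for all $N$, $s$ and $t$, the following hold.

**(a)** Every polynomial of degree at most six is the sixth order Taylor polynomial of $K_{st}H$ at $\vartheta=0$, for exactly one $H\in\mathcal T$.

**(b)** There is a positive $H^\circ_{st}\in\mathcal T$ such that $K_{st}H_{st}^\circ$ attains its minimum on $O(2)$ only at the identity, and equals a constant plus $O(\vartheta^6)$ there.

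To prove this, put $\gamma(u)=|1-\frac12e^{\mathrm iu}|=(\frac54-\cos u)^{1/2}$. As $q\to\infty$, the Riemann sums $K_{st}H$ converge with their first seven derivatives. The convergence is uniform in $N$, $s$, $t$ and bounded $H$. On rotations the limit is
$$
(KH)(\vartheta)=-\frac1{2\pi}\int_0^{2\pi}H(u)\gamma(u+\vartheta)\,du .
$$
On reflections the distance depends on $\alpha_i+\alpha_j$, while $H$ depends on $\alpha_j-\alpha_i$. The limit there is therefore constant, equal to the mean of $KH$ over the rotations.

In the binomial expansion of $\gamma$, all positive powers of $\cos u$ have negative coefficients. So no Fourier coefficient of $\gamma$ vanishes, and $K$ is a bijection of $\mathcal T$. An element of $\mathcal T$ is determined by its sixth order Taylor polynomial. This proves (a) for large $q$.

Next choose $H\in\mathcal T$ with $KH=(1-\cos\vartheta)^3-C_0$. If $C_0$ is large, then $H$ is positive. Use (a) to choose $H_{st}^\circ$ so that $K_{st}H^\circ_{st}$ and $KH$ have the same sixth order Taylor polynomial. Then $H^\circ_{st}\to H$ as $q\to\infty$, and for $|\vartheta|\le\pi$
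$$
K_{st}H_{st}^\circ+C_0=(1-\cos\vartheta)^3+o(1)|\vartheta|^7 .
$$
On reflections the left side tends to $5/2$. This proves (b) for large $q$. We now fix $q$.

### 7.3 Coupling All Rotors

A *pair polynomial* is a sum $\sum_{s<t}p_{st}(\theta_t-\theta_s)$, where each $p_{st}$ has degree at most four and $p_{st}(0)=0$. By (a), we can add any pair polynomial to $F_1(z^\circ(\theta))$, up to $O(|\theta|^7)$, by a change of the $H_{st}$ that is linear in the $p_{st}$. All linear and quadratic forms on $\Theta$ are pair polynomials.

Choose an injective linear map $L:\mathbb R^{m+1}\to\Theta$ such that

**(i)** the fourth powers of the forms $(Lx)_t-(Lx)_s$ span the quartic forms in $x$;

**(ii)** the derivative of $\tau(z^\circ(Lx))$ at $x=0$ maps onto $\mathbb C$.

Each requirement is a rank condition, so it holds for generic $L$ if it holds for one $L$. For (ii) this is clear from (9).

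For (i), take as the $N$ coordinates of $Lx$ the forms $\pm(x_i+x_j)$ with $i\le j$. Their differences include all $\alpha'x$ with $\alpha\in\mathbb N^{m+1}$ and $\sum\alpha_i=4$. A quartic form that vanishes at all these $\alpha$ is zero, by uniqueness of Lagrange interpolation on the lattice points of a simplex. By duality this is (i). Differentiating shows that the third powers span the cubic forms.

After a linear change of $x$, we may assume that $\mathcal Dz^\circ(0)L$ is an isometry and that the derivative in (ii) involves only $x_{m-1}$ and $x_m$.

Write $\theta\in\Theta$ as $Lx+\zeta$, with $\zeta$ orthogonal to the range of $L$. Let $\mathcal P$ be the space of polynomials in $x$ of degree at most four that vanish at zero. Lift each $g\in\mathcal P$, linearly and degree by degree, to a pair polynomial $\hat g$ with $\hat g(Lx)=g(x)$. In degrees one and two, choose the lift that does not depend on $\zeta$. Then
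$$
\hat g(Lx+\zeta)=g(x)+O(|\zeta|\,|\theta|^2).\tag{10}
$$

Starting from the $H_{st}^\circ$, add the pair polynomial $\beta(|\zeta|^2+\hat f)+\hat g$, where $\beta>0$ and $g\in\mathcal P$ are small. The $H_{st}$ remain positive, and
$$
F_1(z^\circ(\theta))=\text{constant}+\beta\big(|\zeta|^2+\hat f(\theta)\big)+\hat g(\theta)+O(|\theta|^6).\tag{11}
$$

For $g=0$ the added function is $\beta$ times $|\zeta|^2+f(x)+O(|\zeta||\theta|^3+|\theta|^7)$. It is positive on a punctured neighborhood of zero in $\Theta$ that does not depend on $\beta$. By (b) and compactness, we can fix $\beta$ so small that

**(c)** for $g=0$, the minimizers of $F_1$ on $\mathcal M$ are exactly the rotations and reflections of $z^\circ$.

### 7.4 Tuning

Near $z^\circ$ use coordinates $z=e^{\mathrm i\psi}(z^\circ(Lx+\zeta)+\xi)$, with $\xi$ normal to $\mathcal M$ at $z^\circ$. There $F$ is analytic in all variables, including $(g,\varepsilon)$, and does not depend on $\psi$.

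First minimize over $\xi$. The Hessian in $\xi$ is positive definite, so the minimizer is analytic and $O(\varepsilon)$. The minimum value is $\min F_0+\varepsilon\Phi$, where $\Phi$ is analytic and equals (11) at $\varepsilon=0$.

Next minimize $\Phi$ over $\zeta$, where the Hessian is close to $2\beta I$. Both minimizers are unique on a neighborhood that does not depend on the small parameters $(g,\varepsilon)$. We obtain an analytic family $z(x)=z(x;g,\varepsilon)$ and an analytic function $\Psi$ with
$$
F(z(x))=\min F_0+\varepsilon\Psi(x;g,\varepsilon).
$$
At $\varepsilon=0$, equations (10) and (11) give $\zeta=O(|g||x|^2+|x|^3)$. Consequently, at $\varepsilon=0$, we have $z(0)=z^\circ$, $\mathcal Dz(0)=\mathcal Dz^\circ(0)L$, and
$$
\Psi(x;g,0)=\text{constant}+\beta f(x)+g(x)+O(|g|^2|x|^4+|x|^6).\tag{12}
$$

We now make three adjustments. Each is analytic in $(g,\varepsilon)$ and does nothing when $\varepsilon=0$.

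1. Translate $x_{m-1}$ and $x_m$ so that $\tau(z(0))=0$. This is possible by (ii).
2. Multiply $z(x)$ by $e^{\mathrm i\psi(x)}$, with $\psi$ linear, so that the range of $\mathcal Dz(0)$ is orthogonal to $\mathrm iz(0)$.
3. Change the basis of $\mathbb R^{m+1}$ so that $\mathcal Dz(0)$ is an isometry and the first $m-1$ basis vectors span the kernel of $\mathcal D(\tau\circ z)(0)$. To do this, project those vectors on the kernel and apply Gram–Schmidt in the inner product induced by $\mathcal Dz(0)$.

After these adjustments, let $J(g,\varepsilon)\in\mathcal P$ be the fourth order Taylor polynomial of $\Psi(x)-\Psi(0)$. By (12),
$$
J(g,0)=\beta f+g+O(|g|^2).
$$
The implicit function theorem gives an analytic $g(\varepsilon)$, with $g(0)=0$, such that $J(g(\varepsilon),\varepsilon)=\beta f$. With this choice
$$
F(z(x))=F(z(0))+\varepsilon\big(\beta f(x)+O(|x|^5)\big),\tag{13}
$$
uniformly for small $\varepsilon$.

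### 7.5 Verification

We check the four properties for small $\varepsilon>0$, with $g=g(\varepsilon)$.

The global minimizers of $F$ stay bounded as $\varepsilon\to0$. Comparing their value with $F(z^\circ)$ shows that every accumulation point lies in $\mathcal M$ and minimizes $F_1$ there, for $g=0$. By (c), after an orthogonal transformation they lie arbitrarily close to $z^\circ$. They are therefore rotations of configurations $z(x)$ with $x$ small, and (13) forces $x=0$. Since $z(0)$ is close to $z^\circ$, its points are distinct and not collinear. This is property 1. We now fix $\varepsilon$.

The Hessian $\mathcal D^2F(z_*)$ is positive semi-definite. It vanishes on $\mathrm iz_*$ by invariance and on the range of $\mathcal Dz(0)$ by (13). The two nondegenerate minimizations show that it is positive definite on the $(\xi,\zeta)$ directions, which have codimension $m+2$. With the second and third adjustments, this is property 2.

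At $z(x)$ the derivative of $F$ vanishes in the $\psi$, $\xi$ and $\zeta$ directions. Along the family $z(x)$ it is $O(|x|^3)$, by (13). This gives property 3, with $c=\varepsilon\beta$.

Property 4 follows from (ii) and the first and third adjustments. ∎

## References

Arnold, V. I. 1988. *Geometrical Methods in the Theory of Ordinary Differential Equations.* Second edition. Springer.

Bégout, P., J. Bolte, T. Mariotti, and F. Silva. 2026. "Gradient Extremals, Talwegs, Valleys, and Directional Alignment for Generic Gradient Descent." arXiv:2604.11213.

De Leeuw, J. 1977. "Applications of Convex Analysis to Multidimensional Scaling." In *Recent Developments in Statistics*, 133–145. North-Holland.

De Leeuw, J. 1988. "Convergence of the Majorization Method for Multidimensional Scaling." *Journal of Classification* 5: 163–180.

De Leeuw, J. 2024. "Convergence of SMACOF." arXiv:2407.12945.

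Kruskal, J. B. 1964. "Multidimensional Scaling by Optimizing Goodness of Fit to a Nonmetric Hypothesis." *Psychometrika* 29: 1–27.

Kurdyka, K., T. Mostowski, and A. Parusiński. 2000. "Proof of the Gradient Conjecture of R. Thom." *Annals of Mathematics* 152: 763–792.

Kurdyka, K., and L. Paunescu. 2008. "Hyperbolic Polynomials and Multiparameter Real-Analytic Perturbation Theory." *Duke Mathematical Journal* 141: 123–149.

Le Thi, H. A., V. N. Huynh, and T. Pham Dinh. 2018. "Convergence Analysis of Difference-of-Convex Algorithm with Subanalytic Data." *Journal of Optimization Theory and Applications* 179: 103–126.

"Non-oscillation of Real Analytic Gradient Trajectories." 2026. arXiv:2612.21513.

Ram, N., and S. Sabach. 2024. "A Globally Convergent Inertial First-Order Optimization Method for Multidimensional Scaling." *Journal of Optimization Theory and Applications* 202: 949–974.

Rellich, F. 1969. *Perturbation Theory of Eigenvalue Problems.* Gordon and Breach.

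Soudry, D., E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. 2018. "The Implicit Bias of Gradient Descent on Separable Data." *Journal of Machine Learning Research* 19 (70): 1–57.
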